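# Poole's Specificity over Fixed Rule Bases: A Dichotomy and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wirth and Stolzenburg corrected Poole's specificity relation to a quasi-ordering CP and asked for efficient means to decide it. We ask for which rule bases such means exist. The rules are fixed, function-free, and range-restricted. The facts and the two arguments, which need not be minimal, form the input.

Our main result is a complete answer for rule bases whose strict rules have at most one literal in their conditions. If minimal arguments have bounded size, then CP is first-order definable. In every other case it is coNP-complete, and it is decidable which case holds.

With two literals per condition, and unless P = NP, there are rule bases of intermediate complexity, and tractability is undecidable. If the second argument may use arbitrary ground defaults, however, we characterize the tractable rule bases without any restriction on the conditions, both for CP and for Poole's relations, assuming FPT ≠ W[1]. Finally, each of CP and the standard version of Poole's relation is coNP-complete over some rule base over which the other is polynomial.

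## 1 Introduction

A reasoner that works with defaults has two kinds of knowledge. Its general and defeasible rules change rarely, whereas its facts change with every situation. The notion of specificity in [Poole, 1985] rests on this distinction: it compares two arguments by keeping the rules and varying the facts. This notion became the standard means of resolving conflicts in [Simari & Loui, 1992] and [García & Simari, 2004].

Wirth and Stolzenburg [2013] showed that Poole's relation is not transitive and replaced it with a quasi-ordering $\lesssim_{\rm CP}$. They left open how to decide this ordering efficiently. The direct procedure inspects exponentially many activation sets, and the path criterion of [Stolzenburg et al., 2003] does not carry over. In [Wirth & Stolzenburg, 2016] they propose further variants and a practical workaround.

A single hardness result would not settle this matter, because a user cares about one particular rule base. We therefore classify the rule bases themselves. Data complexity was brought into defeasible logic programming by Cecchi et al. [2006], and the classification of individual knowledge bases is familiar from description logics [Lutz & Wolter, 2012]. We know of no such classification for specificity.

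After the preliminaries (§2), we explain the source of hardness (§3) and specify the decision problems (§4). All rules are function-free and range-restricted, and arguments need not be minimal.

In §5 we prove the main theorem. It covers all rule bases whose strict rules have at most one literal in their conditions, with no further restriction on arities, recursion, or defaults. For these, $\lesssim_{\rm CP}$ is either first-order definable or coNP-complete, according to a decidable criterion.

In §6 we admit conjunctive strict rules. Assuming FPT ≠ W[1], we determine exactly when the arguments of a rule base can be compared efficiently with arbitrary opponents. Assuming P ≠ NP, we show that the dichotomy of §5 fails as soon as two literals are admitted in a condition.

We compare the costs of CP and of Poole's relation in §7, and conclude in §8.

## 2 Basic Notions and Notation

### 2.1 Rule Bases and Situations

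We use the framework of [Wirth & Stolzenburg, 2013]. A *rule* has a literal as its conclusion and a possibly empty conjunction of literals as its condition. The theory $\mathfrak T_\Pi$ of a set $\Pi$ of rules is obtained by forward chaining, in which a negated predicate behaves like a predicate of its own. We write $\Leftarrow$ in strict rules and $\leftarrow$ in defaults.

**Definition 2.1 (Rule Base, Situation).** A *rule base* $R=(\Pi^{\rm G},\Delta)$ consists of finite sets of general (strict) rules and of defaults. All rules are function-free and *range-restricted*: each variable of the conclusion occurs in the condition. A *situation* is any finite set $F$ of ground literals over the predicates of $R$, with constants from an infinite supply.

An *instance* is a ground instance of a default. For a set $X$ of literals and a set $\mathcal A$ of instances, put
$$\mathrm{cl}(X):=\mathfrak T_{X\cup\Pi^{\rm G}},\qquad D_{\mathcal A}(X):=\mathfrak T_{X\cup\mathcal A\cup\Pi^{\rm G}} .$$
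The set $X$ is *closed* if $\mathrm{cl}(X)=X$. An instance *fires from $X$ under $\mathcal A$* if its condition is contained in $D_{\mathcal A}(X)$. A *run* starts from $\mathrm{cl}(X)$, applies instances from $\mathcal A$ one at a time, and closes under $\Pi^{\rm G}$ after each step.

The constants occurring in $R$ are *reserved*. We write $\mathrm{con}(\beta)$ for the set of non-reserved constants of a literal or instance $\beta$. It is *over* $K$ if $\mathrm{con}(\beta)\subseteq K$, and $X|K$ denotes the set of literals in $X$ that are over $K$. A *renaming* is an injective map on constants that fixes the reserved ones.

We use two facts throughout:

- Derivations introduce no new non-reserved constants.
- Every map on constants that fixes the reserved ones sends derivations to derivations.

### 2.2 Arguments and Activation Sets

**Definition 2.2 (Argument, Activation Set).** Let $F$ be a situation. A pair $(\mathcal A,L)$ with a finite set $\mathcal A$ of instances is an *argument* if $L\in D_{\mathcal A}(F)$. It is *minimal* if no proper subset of $\mathcal A$ gives an argument for $L$.

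A set $H$ is a *simplified activation set* for $(\mathcal A,L)$ if $L\in D_{\mathcal A}(H)$. It is an *activation set* for $(\mathcal A,L)$ if $L\in\mathrm{cl}(D_{\mathcal A}(H)\cup F)$.

Following Wirth and Stolzenburg, we require arguments to be neither minimal nor non-contradictory. The final use of $F$ in the definition of an activation set is their "phase 3".

### 2.3 The Specificity Relations

**Definition 2.3 (CP, P1, P2, P3).** Let $a=(\mathcal A_1,L_1)$ and $b=(\mathcal A_2,L_2)$ be arguments.

- $a\lesssim_{\rm CP}b$ if $L_1\in\mathrm{cl}(F)$, or if $L_2\notin\mathrm{cl}(F)$ and every activation set $H\subseteq\mathrm{cl}(F)$ for $a$ is one for $b$.
- $a\lesssim_{\rm P2}b$ if every $H\subseteq\mathfrak T_{F\cup\Pi^{\rm G}\cup\Delta}$ that is a simplified activation set for $a$, but not for $(\emptyset,L_1)$, is one for $b$.
- $\lesssim_{\rm P1}$ is defined like $\lesssim_{\rm P2}$, with $(\mathcal A_2,L_1)$ in place of $(\emptyset,L_1)$.
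- $a\lesssim_{\rm P3}b$ if $a\lesssim_{\rm P2}b$, and $L_2\in\mathrm{cl}(F)$ implies $L_1\in\mathrm{cl}(F)$.

A set $H$ that violates the respective requirement is a *counterexample*.

## 3 Toward a Classification

The problem of *two disjoint paths* asks, for a directed graph and distinct vertices $s,x,y,t$, whether there are vertex-disjoint paths from $s$ to $x$ and from $y$ to $t$. It is NP-complete [Fortune et al., 1980].

**Example 3.1 (Propagation by Default).** Let $\Pi^{\rm G}:=\emptyset$ and
$$\Delta:=\{\ \mathsf q(v)\leftarrow\mathsf q(u)\wedge\mathsf e(u,v)\ \}.$$
Given a graph, add the edges $(s,t)$ and $(x,y)$. Take the edges and $\mathsf q(s)$ as facts. Let $\mathcal A_1$ contain the instances for all edges, and let $\mathcal A_2$ omit the one for $(x,y)$.

The minimal activation sets for $(\mathcal A_1,\mathsf q(t))$ correspond to the simple paths from $s$ to $t$. Hence $(\mathcal A_1,\mathsf q(t))\not\lesssim_{\rm CP}(\mathcal A_2,\mathsf q(t))$ holds exactly if the two disjoint paths exist.

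This use of disjoint paths comes from the theory of path queries [Mendelzon & Wood, 1995; Bagan et al., 2013; Khalil & Kimelfeld, 2023]. Related results contrast recursive and non-recursive Datalog for provenance [Calautti et al., 2024], and derive hardness of counting from unboundedness over binary signatures [Amarilli & Ceylan, 2022].

Our task is to find the mechanism of Example 3.1 inside an arbitrary rule base. Strict rules are the obstacle, because an argument cannot switch them off.

**Example 3.2 (Interference of Strict Rules).** Add $\mathsf q(u)\Leftarrow\mathsf e(u,v)$ to Example 3.1. The rule base is still recursive, but no argument needs more than one instance.

Now consider instead
$$\Delta:=\{\ \mathsf m(u,v)\leftarrow\mathsf q(u)\wedge\mathsf e(u,v),\quad \mathsf p(u)\leftarrow\mathsf q(u),\quad \mathsf q(v)\leftarrow\mathsf m(u,v)\wedge\mathsf p(u)\ \},$$
$$\Pi^{\rm G}:=\{\ \mathsf q(u)\Leftarrow\mathsf m(u,v),\quad \mathsf q(u)\Leftarrow\mathsf p(u)\ \}.$$
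Here minimal arguments grow without bound. Yet we cannot just keep one branch of a derivation and turn its side premises into facts. Either premise of the third default, taken as a fact, makes the preceding part of the derivation superfluous.

## 4 Specification of the Decision Problems

**Definition 4.1 (Spec, Spec\*).** Fix a rule base $R$ and $N\in\{{\rm CP},{\rm P1},{\rm P2},{\rm P3}\}$. The problem $\mathrm{Spec}_N(R)$ asks, for a situation $F$ and two arguments $a,b$, whether $a\lesssim_N b$.

In $\mathrm{Spec}^*_N(R)$, the *opponent* $b$ may use arbitrary ground defaults, also with new predicates. These belong to the input and are added to $\Delta$.

Forward chaining takes polynomial time for fixed $R$. A counterexample can therefore be guessed and checked, and all these problems lie in coNP.

**Definition 4.2 (Simple, Short).** $R$ is *simple* if each general rule has at most one literal in its condition. $R$ is *short* if there is a number $w$ such that, in every situation, every minimal argument has at most $w$ instances.

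Simplicity is condition 4 of the theorem that relates P3 to CP in [Wirth & Stolzenburg, 2013, §5.4]. It admits class hierarchies with multiple inheritance, strict exceptions, inclusions between relations, inverses, and projections.

## 5 The Dichotomy for Simple Rule Bases

**Theorem 5.1.** *Let $R$ be a simple rule base.*

1. *If $R$ is short, then $\mathrm{Spec}_{\rm CP}(R)$ is definable by a first-order sentence about the input, read as a relational database.*
2. *If $R$ is not short, then $\mathrm{Spec}_{\rm CP}(R)$ is coNP-complete.*
3. *It is decidable, given $R$, whether $R$ is short.*

Until the end of its proof, $R$ is simple. Then $\mathrm{cl}(X)=\mathrm{cl}(\emptyset)\cup\bigcup_{\beta\in X}\mathrm{cl}(\{\beta\})$. In particular, unions of closed sets are closed, and the two kinds of activation sets coincide if $L\notin\mathrm{cl}(F)$.

For an instance $h$, let $\mathrm{out}(h)$ be the closure of its conclusion. We say that $h$ *produces* these literals.

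### 5.1 Relays

A relay will take the place of one edge in Example 3.1.

**Definition 5.2 (Relay).** A *relay* consists of

- a finite closed set $\Phi$ of literals,
- a finite set $\Gamma$ of instances with a *final* instance $g\in\Gamma$, and
- a bijection $\pi:K\to K'$ between finite sets of non-reserved constants that is the identity on $P:=K\cap K'$.

With $\Sigma:=\pi^{-1}(\mathrm{out}(g)|K')$, we require:

- **(R1)** $\pi(\Phi|K)=\Phi|K'$.
- **(R2)** Every condition in $\Gamma$ has a literal outside $\Phi$, but all of its literals over $K'$ lie in $\Phi$.
- **(R3)** $\mathrm{out}(h)|K'\subseteq\Phi$ for all $h\in\Gamma\setminus\{g\}$. Moreover, $\mathrm{out}(g)|P\subseteq\Phi$, but $\mathrm{out}(g)|K'\not\subseteq\Phi$.
- **(R4)** $g$ fires from $\Phi\cup\Sigma$ under $\Gamma$, but under no proper subset of $\Gamma$ that contains $g$.

So a relay passes the signal $\Sigma$ from $K$ to $K'$. By (R2), it can neither start by itself nor be started from its far end.

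**Lemma 5.3.** *There is a number $w_R$, computable from $R$, such that a relay exists if some minimal argument has more than $w_R$ instances.*

**Proof of Lemma 5.3.** Let $v$ bound the arities and the numbers of variables in the defaults. Let $c$ be the number of literals over a set of $v$ non-reserved constants.

Step 3 below colors pairs of indices with a computable, finite number of colors. By Ramsey's theorem, choose $n$ such that every such coloring on $\{0,\dots,n-1\}$ has a monochromatic triple. Put $w_R:=(n+1)c^{n+1}$.

Let $(\mathcal A,L)$ be minimal in the situation $F$, with $|\mathcal A|>w_R$. List $\mathcal A$ as a run $g_1,\dots,g_T$. Put $X_0:=\mathrm{cl}(F)$ and $X_t:=X_{t-1}\cup\mathrm{out}(g_t)$. The *time* of $\beta\in X_T$ is the least $t$ with $\beta\in X_t$. If this time $t$ is positive, write $g(\beta):=g_t$.

Let $V_0$ be the set of literals of positive time over $\mathrm{con}(L)$. Let $V_{i+1}$ be the set of literals of positive time over $\mathrm{con}(g(\beta))$ for some $\beta\in V_i$. Put
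$$\mathcal B:=\{\,g(\beta)\mid\beta\in V_0\cup\dots\cup V_n\,\},\qquad \mathcal B^t:=\{\,g_u\in\mathcal B\mid u\le t\,\}.$$
We have $|V_i|\le c^{i+1}$, so $|\mathcal B|\le w_R$. By minimality, $L\notin D_{\mathcal B}(F)$.

*Step 1: Cutting the run into stages.* We construct literals $\beta_i\in V_i$ with times $t_0>\dots>t_n$, and finite closed sets $\Phi_i\supseteq X_0$. Writing $C_i:=\mathrm{con}(\beta_i)$, they will satisfy:

- **(a)** $\beta_i\notin\Phi_i$ and $X_{t_i-1}|C_i\subseteq\Phi_i$, and $\Phi_i$ is closed under $\mathcal B^{t_i}$.
- **(b)** $\Phi_i\subseteq\Phi_{i+1}\subseteq\Phi_i\cup X_{t_i-1}$.
- **(c)** Let $\Gamma_i$ consist of the instances in $\mathcal B^{t_i}$ whose conditions are not contained in $\Phi_{i+1}$. Then $g_{t_i}\in\Gamma_i$, and $g_{t_i}$ fires from $\Phi_{i+1}\cup\{\beta_{i+1}\}$ under $\Gamma_i$.

Put $\Phi_0:=D_{\mathcal B}(F)$, and let $\beta_0$ be an earliest literal over $\mathrm{con}(L)$ in $X_T\setminus\Phi_0$. Then (a) holds for $i=0$.

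Suppose that $\beta_i$ and $\Phi_i$ are given, with $i<n$. List $X_{t_i-1}|\mathrm{con}(g_{t_i})$ as $\gamma_1,\dots,\gamma_m$ in order of time, and put
$$\Psi_j:=D_{\mathcal B^{t_i-1}}(\Phi_i\cup\{\gamma_1,\dots,\gamma_j\}).$$
The condition of $g_{t_i}$ is contained in $\Psi_m$. By (a), it is not contained in $\Psi_0=\Phi_i$. Take the least $j$ for which it is contained in $\Psi_j$, and set
$$\beta_{i+1}:=\gamma_j,\qquad\Phi_{i+1}:=\Psi_{j-1}.$$

As $\Psi_j\ne\Psi_{j-1}$, we have $\beta_{i+1}\notin\Phi_{i+1}$, and so $\beta_{i+1}\in V_{i+1}$. All earlier literals over $C_{i+1}$ are among $\gamma_1,\dots,\gamma_{j-1}$. The set $\Phi_{i+1}$ is closed under $\mathcal B^{t_i}$, because it does not contain the condition of $g_{t_i}$. This gives (a) for $i+1$, and also (c). Finally, (b) holds because $\Phi_i\cup X_{t_i-1}$ is closed under $\Pi^{\rm G}$ and $\mathcal B^{t_i-1}$.

From (a) and (b) we obtain
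$$\Phi_{i+1}|C_i=\Phi_i|C_i. \tag{1}$$

*Step 2: Separating the stages.* Choose renamings $\rho_0,\dots,\rho_{n-1}$ of the constants used so far. Let $\rho_{i+1}$ agree with $\rho_i$ on $C_{i+1}$ and send all other non-reserved constants to entirely new ones. Each resulting constant stems from exactly one original constant.

Suppose that $\rho_l(\lambda)=\rho_{l'}(\lambda')$ with $l<l'$. Then $\lambda=\lambda'$, and this literal is over each of $C_{l+1},\dots,C_{l'}$. By (1),
$$\lambda\in\Phi_{l+1}\iff\lambda\in\Phi_{l'+1}. \tag{2}$$

*Step 3: Finding a repetition.* Put $\alpha_i:=\rho_i(\beta_i)$ and $B_i:=\rho_i(\Phi_i|C_i)$. Color each pair $i<j$ with the tuple $(\alpha_i,B_i,\alpha_j,B_j)$ up to renaming. Let $o<i<j$ be a monochromatic triple.

Put $K:=\mathrm{con}(\alpha_j)$ and $K':=\mathrm{con}(\alpha_i)$. The position-wise map from $\alpha_j$ to $\alpha_i$ is a bijection $\pi:K\to K'$ with $\pi(B_j)=B_i$.

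Suppose that a constant stands at position $p$ of $\alpha_i$ and at position $q$ of $\alpha_j$. By the color of $(o,j)$, it stands at position $p$ of $\alpha_o$. By the color of $(o,i)$, it then stands at position $q$ of $\alpha_i$. Hence $\pi$ is the identity on $P=K\cap K'$, and $P\subseteq\mathrm{con}(\alpha_o)$.

Now set
$$\Phi:=\bigcup_{l=i}^{j-1}\rho_l(\Phi_{l+1}),\qquad \Gamma:=\bigcup_{l=i}^{j-1}\rho_l(\Gamma_l),\qquad g:=\rho_i(g_{t_i}).$$
By (2), for $i\le l<j$ we have $\rho_l(\lambda)\in\Phi$ exactly if $\lambda\in\Phi_{l+1}$. Together with (1), this yields (R1), the first half of (R2), and $\alpha_i\in(\mathrm{out}(g)|K')\setminus\Phi$.

Let $\rho_l(\lambda)$ be a literal over $K'$ that occurs in a condition of $\rho_l(\Gamma_l)$, or is produced by an instance of $\rho_l(\Gamma_l)$ other than $g$. Then
$$\lambda\in X_{t_i-1}|C_i\subseteq\Phi_i\subseteq\Phi_{l+1}.$$
Similarly, if $\rho_i(\lambda)\in\mathrm{out}(g)|P$, then
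$$\lambda\in X_{t_i}|C_o\subseteq X_{t_o-1}|C_o\subseteq\Phi_o\subseteq\Phi_{i+1}.$$
This proves the rest of (R2) and (R3).

We have $\alpha_j\in\Sigma$. By (c), the stages $j-1,\dots,i$ fire in turn from $\Phi\cup\Sigma$, so $g$ fires. Shrink $\Gamma$ to a minimal subset that contains $g$ and has this property. This gives (R4) and preserves (R1)–(R3). **Q.e.d. (Lemma 5.3)**

### 5.2 Networks of Relays

Fix a relay. A *network* is a directed graph without loops in which any two arcs share at most one node. It has a source $s$ without entering arcs and a target $t\ne s$ without leaving arcs.

For each node $u$, let $\kappa_u$ rename $K$ by fixing $P$ and sending $K\setminus P$ to new constants, which are *private* to $u$. Put $K_u:=\kappa_u(K)$. For each arc $e=(u,v)$, let the renaming $\sigma_e$ be $\kappa_u$ on $K$ and $\kappa_v\pi^{-1}$ on $K'$. It sends the other non-reserved constants of the relay to new ones.

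The *instances on $e$* are those in $\sigma_e(\Gamma)$. Choose $\alpha\in\Sigma\setminus\Phi$, which exists by (R1) and (R3), and put
$$B:=\bigcup_e\sigma_e(\Phi),\qquad F:=B\cup\kappa_s(\Sigma),\qquad \mathcal A_1:=\bigcup_e\sigma_e(\Gamma),\qquad L:=\kappa_t(\alpha).$$

The set $F$ is closed. A literal over the constants of two different arcs is over $P$, or over $K_u$ for their common node $u$. So (R1) shows that $\sigma_e(\lambda)\in B$ holds exactly if $\lambda\in\Phi$. By (R3), $\alpha$ is not over $P$. Therefore $\kappa_u(\alpha)$ contains a constant private to $u$, and $L\notin F$.

In a run, an arc $e$ is *open* once $\sigma_e(g)$ has been applied. By (R3), the literal $L$ has been derived exactly if some arc entering $t$ is open.

**Lemma 5.4.** *Consider any run of instances from $\mathcal A_1$ that starts from some $H\subseteq F$.*

1. *Let $\lambda\notin B$ occur in a condition on the arc $(u,v)$, and let $\lambda$ have been derived. Then it has been produced on an arc leaving $u$, or else $\lambda\in\kappa_u(\Sigma)$ and either $u=s$ or an arc entering $u$ is open.*
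2. *An instance on an arc leaving $u\ne s$ can be applied only after an arc entering $u$ has opened.*
3. *If an arc leaving $u$ is open, then every $h\in\Gamma$ has a copy that has been applied on an arc leaving $u$.*

**Proof of Lemma 5.4.** (1) By (R2), $\lambda$ is not over $K_v$, and hence not over $P$. If $\lambda\in F$, then $\lambda\in\kappa_s(\Sigma)$, which forces $u=s$.

Suppose that $\lambda$ was produced on an arc that does not leave $u$. Then $\lambda$ is over $K_u$, and that arc enters $u$. By (R3), the producing instance is final, and $\lambda\in\kappa_u(\Sigma)$.

(2) The first instance applied on an arc leaving $u$ has a condition literal outside $B$, by (R2). Apply (1) to this literal.

(3) Let $\Gamma'$ consist of those $h\in\Gamma$ that have such a copy. The renamings of two arcs leaving $u$ agree on $K$, and their images share only $K_u$. Hence (1) and induction along the run show that every $h\in\Gamma'$ fires from $\Phi\cup\Sigma$ under $\Gamma'$. As $g\in\Gamma'$, (R4) gives $\Gamma'=\Gamma$. **Q.e.d. (Lemma 5.4)**

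Now let $(G,s,x,y,t)$ be an input for the problem of two disjoint paths. Delete all loops, all edges entering $s$, and all edges leaving $t$. Add the edges $(s,t)$ and $(x,y)$. None of this changes the answer.

Form a network by replacing each edge $(u,v)$ with two arcs $(u,m_{uv})$ and $(m_{uv},v)$ through a new *midpoint*. Put
$$e^*:=(m_{xy},y),\qquad\mathcal A_2:=\bigcup_{e\ne e^*}\sigma_e(\Gamma).$$
Because of the edge $(s,t)$, both $(\mathcal A_1,L)$ and $(\mathcal A_2,L)$ are arguments.

**Lemma 5.5.**

1. *If the disjoint paths exist, then $(\mathcal A_1,L)\not\lesssim_{\rm CP}(\mathcal A_2,L)$.*
2. *If $L\in D_{\mathcal A}(H)\setminus D_{\mathcal A\cap\mathcal A_2}(H)$ for some $\mathcal A\subseteq\mathcal A_1$ and $H\subseteq F$, then the disjoint paths exist.*

**Proof of Lemma 5.5.** (1) Join the paths by $(x,y)$ to a simple path from $s$ to $t$. Let $H$ consist of $\kappa_s(\Sigma)$ and the sets $\sigma_e(\Phi)$ for the arcs $e$ of this path. By (R4), these arcs open in turn under $\mathcal A_1$, so $L\in D_{\mathcal A_1}(H)$.

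No constant private to any other midpoint occurs in $H$. Hence no arc entering such a midpoint can open. By Lemma 5.4(2), a derivation of $L$ needs a path of open arcs from $s$ to $t$. It therefore needs $e^*$, and $L\notin D_{\mathcal A_2}(H)$.

(2) Put $O:=D_{\mathcal A\cap\mathcal A_2}(H)$. The word "open" now refers to a complete run that derives $O$. Call a vertex of $G$ *passed* if some arc leaving it is open.

The arc $(x,m_{xy})$ is open. Otherwise, by Lemma 5.4(2), the run could not be continued on $e^*$, and we would have $D_{\mathcal A}(H)=O$. So $x$ is passed. By the same part of the lemma, $G$ has a path from $s$ to $x$ consisting of passed vertices.

*Claim: If $u$ is passed, then $O$ contains every literal over $K_u$ that is produced by any instance in $\mathcal A_1$.*

For instances on arcs leaving $u$, this follows from Lemma 5.4(3). That also covers all literals over $P$, because all arcs produce the same ones. It remains to consider the arcs entering $u$, where $u\ne s$. One of them is open. It is the only arc leaving its midpoint, so all of its instances have been applied, again by Lemma 5.4(3). All arcs entering $u$ produce the same literals over $K_u$. This proves the claim.

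Let $W$ be the set of vertices reachable from $y$ along paths without any passed vertex. It suffices to show $t\in W$, so assume $t\notin W$.

Let $Z$ be the set of edges of $G$ each of whose ends is passed or in $W$. It contains $(x,y)$ and all edges leaving vertices of $W$. Let $M$ be the union of $O$ and all sets $\mathrm{out}(h)$, where $h$ is on an arc of an edge in $Z$. The set $M$ is closed. We show that it is also closed under $\mathcal A$.

Let $h\in\mathcal A$ have its condition in $M$. We may assume that $h$ is on an arc of an edge $(u,v)\notin Z$, so that $h\in\mathcal A_2$. If its condition lies in $O$, then so does its conclusion.

Otherwise, some literal of the condition lies outside $O$ and is produced on an edge in $Z$. By the claim, the arc of $h$ must then have an end in $W$. As $(u,v)\notin Z$, this arc is $(m_{uv},v)$, we have $v\in W$, and $u$ is not passed.

Choose $\lambda\notin B$ in the condition of $h$. It is not over $K_v$, so it is not produced on any edge in $Z$. Thus $\lambda\in O$. By Lemma 5.4(1) and (2), the arc $(u,m_{uv})$ is open. So $u$ is passed, a contradiction.

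We conclude that $L\in D_{\mathcal A}(H)\subseteq M$. But $t$ is neither passed nor in $W$, so no edge in $Z$ touches $t$. Since $L$ has a constant private to $t$, we get $L\in O$, contrary to the hypothesis. **Q.e.d. (Lemma 5.5)**

### 5.3 The Dichotomy and Two Consequences

**Proof of Theorem 5.1.** Let $r\ge1$ bound the lengths of the conditions in $\Delta$.

(1) Let $R$ be short with bound $w$. If $L\in D_{\mathcal A}(X)$, take $X$ as the situation. Then $L$ follows from at most $w$ instances of $\mathcal A$ and, by simplicity, at most $rw+1$ literals of $X$.

Whether given instances and literals derive $L$ depends only on their rules and predicates, and on the equalities among their constants and the reserved ones. So derivability is first-order definable, and so is membership in $\mathrm{cl}(F)$. Every counterexample contains one with at most $rw+1$ literals. The quantifier over $H$ in Definition 2.3 can therefore be replaced with a fixed number of first-order quantifiers.

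(2) Lemma 5.3 provides a relay, which depends only on $R$. Lemma 5.5, with $\mathcal A=\mathcal A_1$, reduces the problem of two disjoint paths in polynomial time to the complement of $\mathrm{Spec}_{\rm CP}(R)$.

(3) If a relay exists, then $R$ is not short. Indeed, in a network that is a path with $m$ arcs, every argument for $L$ needs all $m$ final instances, by Lemma 5.4(2). So $R$ is not short exactly if some minimal argument has more than $w_R$ instances.

In a run of such an argument, take an earliest literal that cannot be derived with $w_R$ of its instances. It can be derived with $rw_R+1$ of them. Hence it suffices to look for a minimal argument whose size lies between $w_R+1$ and $rw_R+1$. Its situation $F$ may be replaced with the set of its condition literals that lie in $\mathrm{cl}(F)$. Up to renaming, only finitely many candidates remain. **Q.e.d. (Theorem 5.1)**

The hard pairs above argue for the same literal. Conflicting pairs result if we add two defaults that conclude a new atom and its negation from the predicate of $L$.

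The same criterion governs a question about minimal arguments alone.

**Corollary 5.6.** *Let $R$ be simple. Whether a given instance belongs to some minimal argument $(\mathcal A',L)$ with $\mathcal A'\subseteq\mathcal A$, for a given situation and argument $(\mathcal A,L)$, is first-order definable if $R$ is short, and NP-complete otherwise.*

**Proof of Corollary 5.6.** Membership in NP is clear, and the short case is handled as above. For hardness, ask about $\sigma_{e^*}(g)$ in $(\mathcal A_1,L)$. This instance is not in $\mathcal A_2$, because it has a constant private to $y$ and is not over $K_y$.

If it belongs to a minimal argument, then Lemma 5.5(2) with $H=F$ yields the disjoint paths. Conversely, any minimal argument formed from the instances along the joined path contains it. **Q.e.d. (Corollary 5.6)**

We may also admit arbitrary rules that merely prepare the facts.

**Corollary 5.7.** *Let $R=(\Pi_1\cup\Pi_2,\Delta)$, where $R':=(\Pi_1,\Delta)$ is simple, and no predicate of $\Pi_2$ occurs in $\Pi_1$ or in a conclusion of $\Delta$. Then $\mathrm{Spec}_{\rm CP}(R)$ is in P if $R'$ is short, and coNP-complete otherwise.*

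**Proof of Corollary 5.7.** A derivation may apply $\Pi_2$ first and then use only $R'$. If $R'$ is short, the closure of any counterexample therefore contains a counterexample of bounded size.

Otherwise, use the network for $R'$. By (R4), every condition literal with a predicate of $\Pi_2$ lies in $F$. So a set $H$ activates either argument over $R$ exactly if $\mathrm{cl}(H)\cap F$ does over $R'$. The latter set has no non-reserved constants beyond those of $H$, so the proof of Lemma 5.5 still applies. **Q.e.d. (Corollary 5.7)**

## 6 Arbitrary Rule Bases

### 6.1 Comparison with Arbitrary Opponents

**Definition 6.1 (Bounded).** $R$ is *CP-bounded* if there is a number $w$ with the following property. In every situation $F$, for every argument and each of its activation sets $H\subseteq\mathrm{cl}(F)$, some $H'\subseteq\mathrm{cl}(H)$ with $|H'|\le w$ is also an activation set for it.

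For $N\in\{{\rm P1},{\rm P2},{\rm P3}\}$, we call $R$ *$N$-bounded* if the same holds for simplified activation sets.

The assumption FPT ≠ W[1] says that cliques of size $k$ in graphs with $n$ vertices cannot be detected in time $f(k)\,n^{O(1)}$ for any computable $f$. Its use for characterizing polynomial-time cases follows [Grohe, 2007].

**Theorem 6.2.** *Let $R$ be any rule base and $N\in\{{\rm CP},{\rm P1},{\rm P2},{\rm P3}\}$. If $R$ is $N$-bounded, then $\mathrm{Spec}^*_N(R)$ is in P. If FPT ≠ W[1], then the converse holds as well.*

**Proof of Theorem 6.2.** For Poole's relations, read "activation set" as "simplified activation set".

Let $R$ be bounded and let $H$ be a counterexample. Take a small activation set $H'\subseteq\mathrm{cl}(H)$ for the first argument. For Poole's relations, we obtain it by regarding $H$, without any new predicates, as the situation. Whatever $H'$ activates is activated by $H$, so $H'$ is a counterexample too. Only polynomially many sets have to be tested.

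Now let $R$ be unbounded. For every $k\ge1$ there are a situation $F$, an argument $(\mathcal A,L)$ with $L\notin\mathrm{cl}(F)$, a closed activation set $H\subseteq\mathrm{cl}(F)$, and distinct non-reserved constants $c_1,\dots,c_k$ outside $\mathrm{con}(L)$ such that
$$\text{every activation set contained in } H \text{ mentions all of } c_1,\dots,c_k. \tag{3}$$

To see this, take an activation set $H_0$ whose closure contains only very large activation sets. For Poole's relations, put $F:=H_0$. Then $L\notin\mathrm{cl}(F)$, for otherwise $\emptyset$ or $\{L\}$ would be such an activation set. Choose an inclusion-minimal $K$ such that $H:=\mathrm{cl}(H_0)|K$ is an activation set. Then $K$ is large, and each of its constants is needed. For given $k$, such data can be found by exhaustive search.

Let $(V,E)$ be an undirected graph without loops, with $|V|\ge2$. Replace each $c_i$ with new constants $(c_i,u)$ for $u\in V$, and let $p$ map them back to $c_i$. Let $\hat F$, $\hat H$, and $\hat{\mathcal A}$ be the preimages of $F$, $H$, and $\mathcal A$ under $p$, among literals and instances, respectively. Then $L\notin\mathrm{cl}(\hat F)$.

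Say that $(c_i,u)$ and $(c_j,v)$ *clash* if $i=j$ and $u\ne v$, or if $i\ne j$ and $\{u,v\}\notin E$. The opponent argues for a new atom $\mathsf{clash}$. It has the default
$$\mathsf{clash}\leftarrow\beta\wedge\beta'$$
for all $\beta,\beta'\in\mathfrak T_{\hat F\cup\Pi^{\rm G}\cup\Delta}$, possibly equal, such that $\beta\notin\hat H$ or the two literals together contain clashing constants. The construction takes time $f(k)\,|V|^{O(1)}$.

Each choice of $u_1,\dots,u_k\in V$ gives a renamed copy of $H$. This copy is closed, lies in $\mathrm{cl}(\hat F)$, activates $(\hat{\mathcal A},L)$, and does not contain $L$. Two different copies show that the opponent is an argument. If the chosen vertices form a clique of size $k$, the copy fires no default of the opponent and is a counterexample.

Conversely, the closure of any counterexample lies in $\hat H$ and has no clashing constants. Its image under $p$ is an activation set contained in $H$. By (3), it mentions a copy of each $c_i$, and these copies give a clique of size $k$.

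A polynomial algorithm for $\mathrm{Spec}^*_N(R)$ would thus imply FPT = W[1]. **Q.e.d. (Theorem 6.2)**

Under this assumption, no method of comparison with arbitrary opponents is polynomial for more rule bases than the enumeration of small activation sets.

### 6.2 Two Literals Destroy the Dichotomy

**Theorem 6.3.** *Assume P ≠ NP. Consider the rule bases with four ground defaults and at most two literals in each condition.*

1. *For one of them, $\mathrm{Spec}_{\rm CP}(R)$ is neither in P nor coNP-complete.*
2. *It is undecidable for which of them $\mathrm{Spec}_{\rm CP}(R)$ is in P.*

*Both statements remain true if the inputs are restricted to minimal, non-contradictory arguments for complementary literals.*

The proof uses the delayed diagonalization of [Ladner, 1975], much as it is used for constraint problems in [Bodirsky & Grohe, 2008]. The additional difficulty here is that a situation may contain any literal, including the auxiliary literals of our encoding.

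**Proof of Theorem 6.3.**

*Step 1: Routes.* A *datum* has one of the forms $\mathsf{first}(u)$, $\mathsf{last}(u)$, $\mathsf e_0(u,v,z)$, and $\mathsf e_1(u,v,z)$. The last two are edges from $u$ to $v$ that assign the value 0 or 1 to $z$.

A *route* is a walk from a first node to a last node. It is *good* if it repeats no node and assigns no $z$ both values. For $S\subseteq\mathbb N$, the problem $\mathrm{Route}_S$ asks whether given data contain a good route whose length is in $S$.

This problem is in P for finite $S$. For cofinite $S$ it is NP-complete: represent each clause of a formula by one step, with a parallel edge for each literal, and repeat clauses if necessary.

Let "$n\in S$" be decidable in time polynomial in $n$. From a clocked machine for $S$, one can construct a Datalog program over first, successor, and last that accepts the path of length $n$ exactly if $n\in S$. The program needs no negation, constants, or unconditional rules. This is the standard simulation of polynomial time on successor structures [Papadimitriou, 1985; Abiteboul et al., 1995, §17.4].

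Let $Q_2$ be a Datalog program that accepts a set of data if it assigns some $z$ both values or has two routes of different lengths. For the latter test, it computes the pairs of nodes reachable from first nodes in equally many steps.

Let $Q_1$ accept if $Q_2$ does, or if the program for $S$ accepts the part of the data that lies on routes.

Suppose that $Q_2$ rejects and that there is a route of length $n$. Then each node on a route has a unique position in it. So the part on routes contains a path of length $n$ and maps homomorphically onto this path. Hence $Q_1$ accepts exactly if $n\in S$. If $Q_2$ rejects and there is no route, then $Q_1$ rejects. Therefore
$$\mathrm{Route}_S\text{ holds}\iff\text{some subset of the data is accepted by }Q_1\text{ and rejected by }Q_2. \tag{4}$$

*Step 2: The rule base $R_S$.* Give the two programs disjoint sets of *private* predicates, including their goals and their own copies $\lambda^i$ of the data predicates $\lambda$. With further private predicates, split their rules into rules with at most two condition literals.

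The general rules of $R_S$ are these rules and the following ones, where $i\in\{1,2\}$ and $p$ ranges over the private predicates of $Q_i$:
$$\lambda^i(\bar x)\Leftarrow\mathsf g_i\wedge\lambda(\bar x),\qquad \mathsf{done}\Leftarrow\mathsf g_i\wedge\mathsf{goal}_i,$$
$$\mathsf{done}\Leftarrow\mathsf g_{3-i}\wedge p(\bar x),\qquad \mathsf{done}\Leftarrow\mathsf g_1\wedge\mathsf g_2 .$$
The defaults are
$$\mathsf g_1\leftarrow\mathsf f,\qquad\mathsf g_2\leftarrow\mathsf f,\qquad\mathsf o\leftarrow\mathsf{done},\qquad\neg\mathsf o\leftarrow\mathsf{done}.$$

Given data, add $\mathsf f$, $\mathsf e_0(z,z,z)$, and $\mathsf e_1(z,z,z)$ for a new constant $z$. Then
$$a:=(\{\mathsf g_1\leftarrow\mathsf f,\ \mathsf o\leftarrow\mathsf{done}\},\,\mathsf o),\qquad b:=(\{\mathsf g_2\leftarrow\mathsf f,\ \neg\mathsf o\leftarrow\mathsf{done}\},\,\neg\mathsf o)$$
are minimal, non-contradictory arguments. By (4), we have $a\not\lesssim_{\rm CP}b$ exactly if $\mathrm{Route}_S$ holds.

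*Step 3: The converse reduction.* Let $F$ and two arguments be arbitrary, with neither literal in $\mathrm{cl}(F)$. We search for a counterexample $H$ separately for each possible value of $J:=H\cap\{\mathsf f,\mathsf g_1,\mathsf g_2\}$.

The set $J$ determines the set $G_i\subseteq\{\mathsf g_1,\mathsf g_2\}$ derived under the $i$-th argument. Whether $H$ activates this argument then depends only, and monotonically, on whether $\mathsf{done}\in\mathrm{cl}(H\cup G_i)$. If this dependence is trivial for one of the arguments, it suffices to test the least and the greatest $H$. Otherwise we need
$$\mathsf{done}\in\mathrm{cl}(H\cup G_1)\setminus\mathrm{cl}(H\cup G_2).$$

This is impossible if $G_1\subseteq G_2$. If $G_2=\emptyset$, test the greatest $H$ without $\mathsf{done}$. If $G_1=\{\mathsf g_1,\mathsf g_2\}$, test $H=J$.

In the remaining case, $G_1=\{\mathsf g_i\}$ and $G_2=\{\mathsf g_{3-i}\}$. A counterexample then contains neither $\mathsf{done}$ nor a private literal of $Q_i$. If it contains a private literal $\beta$ of $Q_{3-i}$, then $J\cup\{\beta\}$ is a counterexample too, and we can test all such sets.

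If it contains no private literal, the requirement is that $Q_i$ accepts its data and $Q_{3-i}$ rejects them. This is impossible for $i=2$. For $i=1$ it is $\mathrm{Route}_S$, by (4).

So, for non-empty $S$, the complement of $\mathrm{Spec}_{\rm CP}(R_S)$ and $\mathrm{Route}_S$ reduce to each other in polynomial time. For empty $S$, both are in P. The same holds for the restricted inputs.

*Step 4: The choice of $S$.* Enumerate the clocked polynomial-time deciders and maps. Let statement $2i$ say that the $i$-th decider solves $\mathrm{Route}_S$. Let statement $2i+1$ say that the $i$-th map reduces SAT to $\mathrm{Route}_S$.

Define $S:=\{n\mid h(n)\text{ is even}\}$, where $h(0):=0$. To compute $h(n+1)$, run for $n$ steps a fixed exhaustive search for an input that refutes statement $h(n)$. Data with $m$ nodes require knowledge of $S$ only up to $m$, so the values $h(0),\dots,h(n)$ suffice. Put $h(n+1):=h(n)+1$ if the search succeeds, and $h(n+1):=h(n)$ otherwise. Then $h(n)$ is computable in time polynomial in $n$.

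Suppose that $h$ is eventually constant. Then the statement with that number is true. If the number is even, $S$ is cofinite, and an NP-complete problem is in P. If it is odd, $S$ is finite, and SAT reduces to a problem in P. Both contradict P ≠ NP. So every statement is refuted, which proves (1).

For (2), let $S$ be the set of all $n$ such that a given Turing machine halts within $n$ steps. Then $\mathrm{Spec}_{\rm CP}(R_S)$ is coNP-complete if the machine halts, and in P otherwise. **Q.e.d. (Theorem 6.3)**

## 7 Putting the Efficiency of CP to Test

The direct procedure for CP inspects fewer sets than the one for Poole's relation [Wirth & Stolzenburg, 2013, §7.1]. The complexities of the problems themselves can differ in either direction.

**Example 7.1 (CP Hard, Poole's Relation Easy).** The rule base of Example 3.1 is simple and not short, so its $\mathrm{Spec}_{\rm CP}$ is coNP-complete. We show that its $\mathrm{Spec}_{\rm P2}$, and hence its $\mathrm{Spec}_{\rm P3}$, is in P.

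A counterexample requires $L_1=\mathsf q(t)$ for some $t$. It may be taken to consist of one literal $\mathsf q(u)$ and the edges of a non-empty simple path from $u$ to $t$, with instances in $\mathcal A_1$. For Poole's relation, every suffix of this path, together with its initial $\mathsf q$-literal, is admissible as a set $H$.

A shortest counterexample therefore has a single edge, or starts with an edge whose instance is not in $\mathcal A_2$. In the latter case $D_{\mathcal A_2}(H)=H$, so we only need $L_2\notin H$. For each choice of the first edge, this is a reachability test.

**Example 7.2 (CP Easy, Poole's Relation Hard).** Let $\Delta:=\{\mathsf q(u)\leftarrow\mathsf{start}(u)\}$, and let $\Pi^{\rm G}$ consist of
$$\mathsf q(v)\Leftarrow\mathsf q(u)\wedge\mathsf e(u,v),\qquad \mathsf p(v)\Leftarrow\mathsf q(u)\wedge\mathsf d(u,v),\qquad \mathsf p(v)\Leftarrow\mathsf p(u)\wedge\mathsf e(u,v).$$
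Every derivation needs at most one instance, and everything after it can be done in phase 3. So the rule base is CP-bounded with $w=1$, and even $\mathrm{Spec}^*_{\rm CP}$ is in P.

Now take an input for the problem of two disjoint paths in which each of the two paths exists by itself, and add the edge $(s,t)$. The facts are the $\mathsf e$-literals for the edges, $\mathsf{start}(s)$, and $\mathsf d(x,y)$. Put $\mathcal A:=\{\mathsf q(s)\leftarrow\mathsf{start}(s)\}$.

A simplified activation set for $(\mathcal A,\mathsf p(t))$ that is not one for $(\emptyset,\mathsf p(t))$ contains $\mathsf{start}(s)$ and walks from $s$ to $x$ and from $y$ to $t$. If these walks meet, the set activates $(\mathcal A,\mathsf q(t))$. Two disjoint paths, on the other hand, give a counterexample. Hence $\mathrm{Spec}_{\rm P2}$ and $\mathrm{Spec}_{\rm P3}$ are coNP-complete.

In the first example, the cost comes from confining activation sets to strictly derivable literals. In the second, the gain comes from phase 3.

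## 8 Conclusion

For simple rule bases, the question of an efficient procedure for $\lesssim_{\rm CP}$ now has a complete answer, which can be computed from the rules alone. Either one first-order query decides all comparisons, or the problem is coNP-complete. Unless P = NP, no such answer exists for all rule bases with two literals per condition. For comparison with arbitrary opponents, and assuming FPT ≠ W[1], boundedness of activation sets is the exact criterion for all function-free, range-restricted rule bases.

Theorems 5.1 and 6.2 use Wirth and Stolzenburg's notion of argument, which may combine several derivations. Their criteria do not carry over to inputs restricted to minimal arguments. Without general rules, for example, a minimal argument has only one minimal activation set within $\mathrm{cl}(F)$.

A classification of the simple rule bases under that restriction remains open. So does the analogue of Theorem 5.1 for Poole's own relations, where Example 7.1 shows that the dividing line must be different.
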